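\documentclass{ifacconf}
\usepackage{amsfonts, amsmath, amssymb}
\usepackage{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}
\begin{frontmatter}

\title{A Short Proof of the Discretization Theorem for Mean-Field Interventions on the Linear Threshold Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We revisit the mean-field least-cost intervention problem for the linear threshold model. A theorem of Cianfanelli, Messina, Como, and Fagnani states that the solutions of a finite linear program, which imposes a safety margin on a grid, are feasible for this problem, and that their cost becomes optimal when first the grid step and then the tolerated fraction of non-adopters tend to zero. We give a short, self-contained proof based on monotonicity, a termwise comparison of two sums, and one convex combination. The setting is the original one: finitely many agent types occur, and all in-degrees are positive, since otherwise the linear program is infeasible. The proof also shows that a margin of one grid step is enough, whereas the original margin is larger by a factor exponential in the maximum out-degree. A few more lines give an explicit bound on the optimality gap.
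\end{abstract}

\end{frontmatter}

\section{Introduction}

In the linear threshold model (LTM) of \cite{Granovetter}, an agent adopts a behavior when enough of its neighbors have done so. How to trigger a large cascade with limited resources is a much studied question. \cite{Kempe} maximize the spread obtained from a given number of seeds, \cite{Chen} minimizes the number of seeds, and \cite{Gunnec} minimize the cost of partial threshold reductions. These problems are NP-hard. A recent general formulation on a given graph is due to \cite{Como}.

On large random networks, the LTM is approximated by a scalar recursion that depends only on the statistics of degrees and thresholds \citep{Rossi}. Starting from this recursion, \cite{Messina} for seeding, and \cite{Source} for general threshold reductions, arrived at optimization problems with a continuum of constraints and approximated them by finite linear programs. The main result of the latter paper, its Theorem~1, asserts that the solutions of the finite program are feasible and asymptotically optimal.\footnote{All numbering and comparisons refer to the arXiv version of \cite{Source}. The journal version was not available to us, and our account of \cite{Messina} relies on its abstract and on \cite{Source}.} Its proof needs an expansion of the recursion map in the intervention variables, a bound on the derivative of that map, a comparison of feasible sets argued through the random-network limit, and a perturbation of a single agent type that splits into two cases.

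This paper proves the theorem without those four ingredients. Since the recursion map is monotone, no derivative is needed to pass from the grid to the interval. A termwise comparison of two sums replaces the random-network argument, and the same comparison, read in the other direction, bounds the optimal cost from below. Finally, seeding the same fraction of \emph{all} agents creates the margin with no case distinction. The linear program can be feasible only if all in-degrees are positive, and we add no other assumption to the original setting.

We retain from \cite{Source} the use of an auxiliary problem on a fixed interval and the idea of buying the margin with extra seeds. One half of our termwise comparison is a deterministic form of the link count in their Appendix~B, which proves a result that they trace to \cite{Messina}. Mixing with a strictly feasible point is the standard Slater argument of convex programming; see \citet[Proposition~2.4]{Schmid} for the semi-infinite case. Controlling a monotone function through its values on a grid is familiar from the proof of the Glivenko--Cantelli theorem. Our contribution is to show that these elementary devices suffice. No result of the cited papers is used in the proofs.

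Section~\ref{sec:model} recalls the model, and Section~\ref{sec:mf} the two optimization problems. Section~\ref{sec:proof} contains the proof, followed by an error bound. Section~\ref{sec:example} solves an example that clarifies the meaning of the limit in the theorem, and Section~\ref{sec:conclusion} concludes.

\textbf{Notation} For integers $0\le r\le k$ and $z$ in $[0,1]$, put
$$\varphi_{k,r}(z)=\sum_{u=r}^{k}\binom{k}{u}z^u(1-z)^{k-u}\,.$$
This is the probability that at least $r$ out of $k$ independent uniform variables on $[0,1]$ are at most $z$. Hence $\varphi_{k,r}$ is non-decreasing with values in $[0,1]$, $\varphi_{k,r}(1)=1$, and $\varphi_{k,0}\equiv1$.

\section{Model and interventions}\label{sec:model}

Agents are the nodes of a finite directed multigraph with at least one link. Each has a binary state, and takes state $1$ at the next step exactly when the number of its out-links pointing to state-$1$ agents is at least its threshold.

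The \emph{type} $w$ of an agent specifies its in-degree $d_w$, its out-degree $k_w$, its threshold $r_w$ in $\{0,\dots,k_w\}$, and the cost $c_w(\eta)\ge0$ of lowering that threshold by $\eta$ units. Let $\Omega$ be the finite set of types that occur, and $p^{(0)}_w$ the fraction of agents of type $w$. We write $\bar d=\sum_w p^{(0)}_wd_w>0$ for the average degree, $d_{\min}$ and $d_{\max}$ for the extreme in-degrees, and $k_{\max}\ge1$ for the largest out-degree.

An \emph{intervention} $\xi$ lists the fractions $\xi_w(\eta)$ of agents that have type $w$ and receive a reduction $\eta$ in $\{0,\dots,r_w\}$. Interventions form the compact convex set
$$\Xi=\Big\{\xi\ge0:\ \sum_{\eta=0}^{r_w}\xi_w(\eta)=p^{(0)}_w,\ \forall w\in\Omega\Big\}\,,$$
and the cost of $\xi$ is $C(\xi)=\sum_{w,\eta}\xi_w(\eta)c_w(\eta)\ge0$.

\section{The intervention problem in large-scale networks}\label{sec:mf}

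\subsection{Mean-field formulation}

For $\xi$ in $\Xi$, define
\begin{align}
\psi_\xi(z)&=\sum_{w,\eta}\xi_w(\eta)\,\varphi_{k_w,r_w-\eta}(z)\,,\label{eq:psi}\\
\phi_\xi(z)&=\frac1{\bar d}\sum_{w,\eta}\xi_w(\eta)\,d_w\,\varphi_{k_w,r_w-\eta}(z)\,.\label{eq:phi}
\end{align}
Grouping the terms by the type that an agent has after the intervention gives the maps denoted $\psi_{p(\xi)}$ and $\phi_{p(\xi)}$ in \cite{Source}. Both are linear in $\xi$. Both are convex combinations of functions $\varphi_{k,r}$, so they are non-decreasing in $z$ and equal $1$ at $z=1$.

In the mean-field recursion, $z$ is the fraction of links pointing to state-$1$ agents, $\phi_\xi(z)$ is the next value of this fraction, and $\psi_\xi(z)$ is the next fraction of state-$1$ agents. A planner who tolerates a fraction $\epsilon$ in $(0,1]$ of non-adopters requires that
\begin{equation}\label{eq:constraint}
\phi_\xi(z)>z\,,\quad\forall z\in[0,1)\ \text{with}\ \psi_\xi(z)\le1-\epsilon\,,
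\end{equation}
and faces the problem
\begin{equation}\label{eq:problem}
C^*_\epsilon=\inf_{\xi\in\Xi}\ C(\xi)\quad\text{s.t. }\eqref{eq:constraint}\,.
\end{equation}
We use the same definition for $\epsilon=0$. Thus $C_0^*$ is the optimal cost of full adoption, i.e., of having $\phi_\xi(z)>z$ on all of $[0,1)$.

\begin{remark}
For $\epsilon>0$, \cite{Source} write the range of $z$ in \eqref{eq:constraint} as $[0,\psi_\xi^{-1}(1-\epsilon)]$. If $\psi_\xi(0)\le1-\epsilon$, this is the same set, because $\psi_\xi$ is then a non-constant, hence strictly increasing, polynomial on $[0,1]$. If $\psi_\xi(0)>1-\epsilon$, the inverse is undefined, the target is met in one step, and \eqref{eq:constraint} is void.
\end{remark}

\subsection{Discretization}

For $\epsilon$ in $(0,1]$ and an integer $N\ge1$, let
$$\alpha_\epsilon=\frac{\epsilon\, d_{\min}}{\bar d}\,,\qquad \beta_\epsilon=\frac{\epsilon\, d_{\max}}{\bar d}\,,\qquad z_i=\frac{(1-\alpha_\epsilon)\,i}{N}\,.$$
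Given a margin $\Delta>0$, we denote by $\xi^N$ any solution of the linear program
\begin{equation}\label{eq:lp}
\min_{\xi\in\Xi}\ C(\xi)\quad\text{s.t. }\phi_\xi(z_i)\ge z_i+\Delta\,,\ \ 0\le i\le N\,.
\end{equation}
The constraint with $i=N$ forces $\Delta\le\alpha_\epsilon$. Hence $\xi^N$ can exist only if $d_{\min}\ge1$, a condition that is implicit in the original theorem. That theorem concerns margins $\Delta\ge\Delta_N$, where
$$\Delta_N=\frac{1-\alpha_\epsilon}{2N}\left(\frac{d_{\max}2^{k_{\max}+1}k_{\max}}{\bar d}+1\right).$$
The factor in parentheses is at least $5$, so such margins satisfy the weaker condition that we shall use:
\begin{equation}\label{eq:margin}
\Delta\ge(1-\alpha_\epsilon)/N\,.
\end{equation}

\section{Feasibility and convergence}\label{sec:proof}

Let $\bar\xi$ be the intervention that sets every threshold to zero, i.e., $\bar\xi_w(r_w)=p_w^{(0)}$ for all $w$, and let $\bar C=C(\bar\xi)$. For $\xi$ in $\Xi$ and $\tau$ in $[0,1]$, the intervention
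$$S_\tau\xi=(1-\tau)\xi+\tau\bar\xi\in\Xi$$
seeds a fraction $\tau$ of all agents and treats the others according to $\xi$.

\begin{lemma}\label{lem:basic}
For all $\xi$ in $\Xi$ and $z,\tau$ in $[0,1]$,
\begin{gather}
\frac{d_{\min}}{\bar d}(1-\psi_\xi(z))\le1-\phi_\xi(z)\le\frac{d_{\max}}{\bar d}(1-\psi_\xi(z))\,,\label{eq:compare}\\
\phi_{S_\tau\xi}=(1-\tau)\phi_\xi+\tau\,,\quad C(S_\tau\xi)\le C(\xi)+\tau\bar C\,.\label{eq:mix}
\end{gather}
\end{lemma}

\begin{pf}
By \eqref{eq:psi}, $1-\psi_\xi(z)$ is the sum of the non-negative terms $\xi_w(\eta)(1-\varphi_{k_w,r_w-\eta}(z))$. By \eqref{eq:phi}, $1-\phi_\xi(z)$ is the sum of the same terms, each multiplied by $d_w/\bar d$. This gives \eqref{eq:compare}. Linearity, $\phi_{\bar\xi}\equiv1$, and $C(\xi)\ge0$ give \eqref{eq:mix}.\hfill$\blacksquare$
\end{pf}

We shall compare both \eqref{eq:problem} and \eqref{eq:lp} with
$$W(a)=\min\{C(\xi):\ \xi\in\Xi,\ \phi_\xi(z)\ge z\ \ \forall z\in[0,1-a]\}\,,$$
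where $0\le a\le1$. The minimum is attained, as it is taken over a compact set containing $\bar\xi$, and $W$ is non-increasing.

\begin{thm}\label{thm:main}
Assume $d_{\min}\ge1$. Let $\epsilon$ be in $(0,1]$, let $N\ge1$, and let $\Delta>0$ satisfy \eqref{eq:margin}. Then:
\begin{enumerate}
\item[i)] every feasible point of \eqref{eq:lp} is feasible for \eqref{eq:problem};
\item[ii)] if, for each $\epsilon$, the margin is chosen so that $\Delta\to0$ as $N\to+\infty$, then $\xi^N$ exists for large $N$, and
$$\lim_{\epsilon\to0}\ \lim_{N\to+\infty}C(\xi^N)=\lim_{\epsilon\to0}C^*_\epsilon=C^*_0\,.$$
\end{enumerate}
In particular, i) holds for all positive $\Delta\ge\Delta_N$, and ii) holds for $\Delta=\Delta_N$.
\end{thm}

\begin{pf}
i) Let $\xi$ be feasible for \eqref{eq:lp}. By \eqref{eq:margin}, every $z$ in $[0,1-\alpha_\epsilon]$ lies in some interval $[z_i,z_i+\Delta)$, so monotonicity gives
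\begin{equation}\label{eq:grid}
\phi_\xi(z)\ge\phi_\xi(z_i)\ge z_i+\Delta>z\,.
\end{equation}
Now take any $z$ with $\psi_\xi(z)\le1-\epsilon$. By \eqref{eq:compare} and \eqref{eq:grid}, $\phi_\xi(z)\le1-\alpha_\epsilon<\phi_\xi(1-\alpha_\epsilon)$. Hence $z<1-\alpha_\epsilon$, and \eqref{eq:grid} applies to $z$. This proves \eqref{eq:constraint}.

ii) Once $\Delta\le\alpha_\epsilon$, let $\xi$ attain $W(\alpha_\epsilon)$ and put $\tau=\Delta/\alpha_\epsilon$. By \eqref{eq:mix}, $\phi_{S_\tau\xi}(z_i)-z_i\ge\tau(1-z_i)\ge\Delta$, so $S_\tau\xi$ is feasible for \eqref{eq:lp}. Thus $\xi^N$ exists and
\begin{equation}\label{eq:first}
W(\alpha_\epsilon)\le C(\xi^N)\le W(\alpha_\epsilon)+\bar C\Delta/\alpha_\epsilon\,,
\end{equation}
where the lower bound comes from \eqref{eq:grid}. Therefore $C(\xi^N)\to W(\alpha_\epsilon)$ as $N\to+\infty$.

Next, whenever $\beta_\epsilon\le1$,
\begin{equation}\label{eq:second}
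W(\beta_\epsilon)\le C^*_\epsilon\le C^*_0\le W(0)\,.
\end{equation}
Indeed, if $\xi$ satisfies \eqref{eq:constraint} and $\phi_\xi(z)<z$, then $\psi_\xi(z)>1-\epsilon$, so $z>\phi_\xi(z)>1-\beta_\epsilon$ by \eqref{eq:compare}. This gives the first inequality. The second holds because \eqref{eq:constraint} is most restrictive at $\epsilon=0$. For the third, let $\xi$ attain $W(0)$. By \eqref{eq:mix}, $\phi_{S_\tau\xi}(z)-z\ge\tau(1-z)>0$ on $[0,1)$, and so $C_0^*\le W(0)+\tau\bar C$, for every $\tau$ in $(0,1]$.

It remains to check that $W(a)\to W(0)$ as $a\to0$. Choose a minimizer for each $W(1/m)$, $m\ge1$, and let $\xi$ be a limit point of these minimizers in the compact set $\Xi$. Then $\phi_\xi(z)\ge z$ for every $z<1$, and $\phi_\xi(1)=1$. Hence $W(0)\le C(\xi)=\lim_{a\to0}W(a)\le W(0)$.\hfill$\blacksquare$
\end{pf}

\begin{remark}\label{rem:reading}
\cite{Source} write the limit in ii) as $C(\xi^*)$, with $\xi^*$ a solution of \eqref{eq:problem}. The iterated limit does not depend on $\epsilon$, so $C(\xi^*)$ has to stand for the optimal value either in the limit $\epsilon\to0$ or at $\epsilon=0$. Theorem~\ref{thm:main} proves both readings, as well as the existence of all the limits. Section~\ref{sec:example} shows that the value at a fixed $\epsilon>0$ cannot be meant.
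\end{remark}

\begin{remark}
Program \eqref{eq:lp} is feasible exactly when $\Delta\le\alpha_\epsilon$, in which case $\bar\xi$ is a feasible point. With $\Delta=\Delta_N$, this requires $N\ge k_{\max}2^{k_{\max}}(1-\alpha_\epsilon)/\alpha_\epsilon$. With $\Delta=1/N$, which Theorem~\ref{thm:main} allows, $N\ge1/\alpha_\epsilon$ is enough.
\end{remark}

The following complement is not needed for Theorem~\ref{thm:main}. It replaces the final compactness step by an estimate.

\begin{proposition}\label{prop:rate}
Under the assumptions of Theorem~\ref{thm:main}, if $\Delta\le\alpha_\epsilon$, then
$$0\le C(\xi^N)-C^*_\epsilon\le\bar C\left(k_{\max}\beta_\epsilon+\Delta/\alpha_\epsilon\right).$$
\end{proposition}

\begin{pf}
The lower bound follows from Theorem~\ref{thm:main}~i). Since $C(\xi^N)\le\bar C$, we may assume $\beta_\epsilon<1$. Put $b=1-\beta_\epsilon$ and $K=k_{\max}$, and let $\xi$ attain $W(\beta_\epsilon)$. The function $1-\phi_\xi(z)$ is a non-negative combination of terms $z^u(1-z)^{k-u}$ with $0\le u<k\le K$. For $z$ in $[b,1]$, each of them satisfies
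$$b^Kz^u(1-z)^{k-u}\le b^u(1-b)^{k-u}\,\frac{1-z}{1-b}\,,$$
because $b^Kz^u\le b^u$, $1-z\le1-b$, and $k-u\ge1$. Summing and using $\phi_\xi(b)\ge b$, we get
$$b^K(1-\phi_\xi(z))\le1-z\,.$$
This also holds for $z\le b$, where $\phi_\xi(z)\ge z$. With $\tau=1-b^K\le K\beta_\epsilon$, it says that $\phi_{S_\tau\xi}(z)\ge z$ on $[0,1]$. Thus $W(\alpha_\epsilon)\le W(0)\le W(\beta_\epsilon)+K\beta_\epsilon\bar C$, and the claim follows from \eqref{eq:first} and \eqref{eq:second}.\hfill$\blacksquare$
\end{pf}

The two limits can therefore be taken together. For fixed statistics and costs with $d_{\min}\ge1$, the choice $\Delta=1/N$, $\epsilon=N^{-1/2}$ gives an optimality gap $O(N^{-1/2})$.

\section{An example}\label{sec:example}

Consider a single type with $d=k=r=2$, $c(0)=0$, and $c(1)=c(2)=1$, and let $\epsilon$ be in $(0,1]$. Here $\phi_\xi=\psi_\xi$, so \eqref{eq:constraint} is equivalent to $\phi_\xi(z)>z$ on $[0,1-\epsilon]$. An intervention of cost $x$ leaves a fraction $1-x$ of the agents untouched, whence
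$$\phi_\xi(z)-z\le x+(1-x)z^2-z=(1-z)\big(x-(1-x)z\big)\,,$$
with equality when all treated agents are seeded. A feasible intervention of cost $x$ in $[0,1]$ thus exists if and only if $x>(1-x)(1-\epsilon)$, and
$$C^*_\epsilon=\frac{1-\epsilon}{2-\epsilon}\,.$$
This infimum is not attained, which is why Theorem~\ref{thm:main} is stated in terms of optimal values. The iterated limit equals $1/2$ and exceeds $C^*_\epsilon$ for every $\epsilon>0$, as announced in Remark~\ref{rem:reading}.

\section{Conclusion}\label{sec:conclusion}

We have derived the discretization theorem of \cite{Source} from the monotonicity of $\phi_\xi$ and the two relations in Lemma~\ref{lem:basic}. For finitely many types with positive in-degrees, the argument also reduces the required margin to one grid step and bounds the optimality gap. Like the original theorem, these statements concern the mean-field problem \eqref{eq:problem}. Their transfer to large random networks is a separate matter, treated by \cite{Rossi} and in Proposition~1 of \cite{Source}.

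\end{document}
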